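\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\pleq}{\preccurlyeq}
\newcommand{\pgeq}{\succcurlyeq}
\newcommand{\SG}{(\mathcal{M}_T,\mathcal{E}_{T,Q})}
\newcommand{\RG}{\mathcal{R}^{(\mathcal{M}_T,\mathcal{E}_{T,Q})}}
\newcommand{\RN}{\mathcal{R}^{\mathcal{N}}}

\title{The Scheduling Rate Region with Discrete Propagation Delays: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a wireless network with finitely many links and integer propagation
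delays. Yang, Ma and Liu proved that its scheduling rate region lies in the
convex hull of the rate vectors of the cycles in a finite scheduling graph, for
every blocklength $T$ and step size $1\leq Q\leq T$. They proved equality when
$T\geq 2D^*$, or when collisions are binary and $T\geq D^*$, where $D^*$ is the
largest absolute value of a relevant link-wise delay. This paper gives a short,
self-contained proof of the whole statement. For one inclusion, each link is
given a finite quota of successful transmissions, which turns an arbitrary
schedule into a closed path through the zero vertex. For the other, the
schedules of the cycles are played in turn, and collisions at the switching
times are allowed. No guard intervals or connecting paths are constructed, and
no preliminary results on periodic approximation, convexity or downward
closedness are needed. Both collision models are covered by one condition: $T$
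is at least the time span of every collision pattern.
\end{abstract}

\section{Introduction}

When signals take several timeslots to cross a wireless network, as they do in
underwater acoustic communication, transmissions in different timeslots can
collide. A schedule then cannot be designed one timeslot at a time, and it is
not evident that the achievable link rates have a finite description. Yang, Ma
and Liu~\cite{yml} found such a description for integer delays. We give a
simpler proof of their theorem.

\subsection{Background and Related Results}

Grokop, Tse and Yates~\cite{grokop} and Chitre, Motani and
Shahabudeen~\cite{chitre} studied networks in which any two links can collide,
using periodic schedules and dynamic programming to maximize throughput. The
entire rate region was determined in~\cite{yml}, which extends the conference
paper~\cite{mly}. A schedule is read in blocks of $T$ timeslots, with a new
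block starting every $Q$ timeslots, and the collision-free blocks are the
vertices of a \emph{scheduling graph}. The convex hull of the rate vectors of
its cycles, which we call the \emph{cycle polytope}, always contains the rate
region. The two sets are equal if $T\geq 2D^*$, and for binary collisions if
$T\geq D^*$, where $D^*$ is the largest absolute value of a relevant link-wise
delay~\cite[Theorems~4, 5 and~7]{yml}.\footnote{Statement numbers refer to the
revised version of~\cite{yml}, which has seven sections.} Liu, Yang and
Li~\cite{lyl} later applied this characterization to multiflow maximization.

The proof in~\cite{yml} passes through eight auxiliary statements. One
construction with guard intervals shows that collision-free periodic schedules
approach every achievable rate vector, and a second shows that the rate region
is convex. Two separate case analyses, one for each collision model, show that
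paths give collision-free schedules. The outer bound also uses implicitly that
the cycle polytope is \emph{downward closed}, i.e., that it contains every
nonnegative vector lying below one of its points. This property is proved later
in that paper for $Q=T$~\cite[Lemma~8]{yml}.

Closely related results are known in other fields. Ziemian~\cite{ziemian} showed
that the long-run averages of vector weights along the paths of a finite,
strongly connected graph form the convex hull of the cycle averages; see also
\cite[Theorem~5.6]{bsw} for a short proof and \cite[Lemmas~1 and~2]{chatterjee}
for a version about automata. Carraher \emph{et al.}~\cite[Sec.~2]{carraher}
used a graph of blocks to prove that a distance graph with finitely many
distances has a periodic independent set of maximum density. These arguments
offer a second route to the theorem of~\cite{yml}. In one direction, one removes
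cycles from a long path and bounds the path left over, as in~\cite{carraher}. In
the other, one joins cycles by connecting paths, as in~\cite{chatterjee}.
Besides translating schedules into paths, this route requires showing that the
scheduling graph is strongly connected and that the cycle polytope is downward
closed.

\subsection{Main Contributions}

We prove the theorem for all the networks, blocklengths and step sizes covered
in~\cite{yml}, using two elementary lemmas and no outside results. There are
three simplifications.

First, the outer bound comes from a single deletion. Given a schedule and a
target rate vector, we keep only successful transmissions in a finite time
interval, and we stop each link once it has met its target. What remains is
silent in the past and in the future, so its blocks already form a closed path.
Since no link exceeds its target, the rate vector of this path approximates the
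target itself, rather than some vector above it. This replaces both the periodic
approximation (or the bound on a leftover path) and the proof of downward
closedness.

Second, the schedule used for achievability is allowed to have collisions. The
rate defined in~\cite{yml} counts the successful transmissions of an arbitrary
schedule, so we can switch from one cycle to another with no transition. Each
switch loses a bounded number of transmissions. Guard intervals, connecting
paths and strong connectivity are then unnecessary.

Third, we locate a collision pattern by its earliest timeslot, rather than by
the transmission that it destroys. This replaces both case analyses by one
inequality. The resulting condition is $T\geq W$, where $W$ is the largest time
span of a collision pattern. It is implied by each of the two conditions
in~\cite{yml}.

The other ingredients are known. Time sharing and the splitting of a closed path
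into cycles are classical, and both are used in~\cite{yml}. That paper also
observes that failed transmissions can be discarded and that deleting
transmissions creates no collisions. Checking a constraint on two consecutive
blocks is standard in symbolic dynamics~\cite[Ch.~2]{lind}, and is done for
disjoint blocks in~\cite{carraher}.

\subsection{Paper Organization}

Sec.~\ref{sec:model} recalls the network model and the rate region.
Sec.~\ref{sec:sg} defines scheduling graphs, proves the theorem, and gives
examples in which the condition on $T$ is necessary. Sec.~\ref{sec:con} contains
concluding remarks.

\section{Network Model and Scheduling Rate Region}
\label{sec:model}

Apart from the width $W$, the notions in this section are those of~\cite{yml}.
The order relations $\pleq$ and $\pgeq$, the minimum $\land$, and the
subtraction of a scalar all act on vectors entry by entry.

\subsection{Network Model and Link Schedule}

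A \emph{network} $\mc N=(\mc L,\mc I,D_{\mc L})$ consists of a finite set
$\mc L$ of links, a collision set $\mc I(l)\subset 2^{\mc L}$ for each link $l$,
and an integer matrix $D_{\mc L}$ of link-wise delays, indexed by
$\mc L\times\mc L$. The network is \emph{binary} if every member of every
$\mc I(l)$ is a singleton. The collision patterns, or \emph{hyperedges}, are the
sets
\begin{equation*}
  e(l,t,\theta)=\{(l,t)\}\cup\{(l',t+D_{\mc L}(l,l')):l'\in\theta\},
  \qquad l\in\mc L,\ t\in\mathbb Z,\ \theta\in\mc I(l).
\end{equation*}
A \emph{schedule} $S$ is a binary matrix indexed by $\mc L\times\mathbb Z$. We
identify it with the set of its \emph{transmissions}, the pairs $(l,t)$ with
$S(l,t)=1$.

\begin{definition}[Collision-free schedule]
A transmission $(l,t)\in S$ has a \emph{collision} if $e(l,t,\theta)\subset S$
for some $\theta\in\mc I(l)$, and is \emph{successful} otherwise. The schedule
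$S$ is \emph{collision-free} if all its transmissions are successful, i.e., if
it contains no hyperedge.
\end{definition}

A time shift of a collision-free schedule is collision-free. So is any set of
successful transmissions of an arbitrary schedule $S$: if the set contained
$e(l,t,\theta)$, its member $(l,t)$ would have a collision in $S$.

The \emph{character} $D^*$ is the maximum of $|D_{\mc L}(l,l')|$ over
$l\in\mc L$ and $l'\in\theta\in\mc I(l)$. The \emph{width} $W$ is the maximum,
over all hyperedges, of the latest timeslot minus the earliest timeslot. An
empty maximum is taken to be $0$. All timeslots of $e(l,t,\theta)$ lie in
$[t-D^*,t+D^*]$, and for $\theta=\{l'\}$ the difference is $|D_{\mc L}(l,l')|$.
Hence
\begin{equation}\label{eq:width}
  W\leq 2D^* \ \text{ for every network},\qquad
  W=D^* \ \text{ for a binary network}.
\end{equation}

\subsection{Scheduling Rate Vector}

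The \emph{rate vector} $R_S$ of a schedule $S$, which need not be
collision-free, is given by
\begin{equation*}
  R_S(l)=\lim_{n\to\infty}\frac1n
  \bigl|\{0\leq t<n:(l,t)\text{ is a successful transmission of }S\}\bigr|,
\end{equation*}
provided that the limit exists for every $l\in\mc L$. A periodic schedule always
has a rate vector, since its set of successful transmissions is periodic.

\begin{definition}[Scheduling rate region]
The \emph{rate region} $\RN$ consists of the nonnegative vectors
$R=(R(l),l\in\mc L)$ such that, for every $\epsilon>0$, some schedule $S$ has a
rate vector $R_S\pgeq R-\epsilon$.
\end{definition}

\section{Scheduling Graphs and Rate Region}
\label{sec:sg}

Fix a network $\mc N$ and integers $1\leq Q\leq T$. As in~\cite{yml}, a
\emph{path} in a directed graph may repeat vertices. A path $(A_0,\ldots,A_k)$
of length $k\geq1$ is \emph{closed} if $A_k=A_0$, and is a \emph{cycle} if in
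addition $A_0,\ldots,A_{k-1}$ are distinct.

\subsection{Paths and Collision-free Schedules}

For $k\in\mathbb Z$, the \emph{block} $S[k]$ of a schedule $S$ is the
$|\mc L|\times T$ matrix formed by its columns $kQ,\ldots,kQ+T-1$.

\begin{definition}[Scheduling graph]
The \emph{scheduling graph} $\SG$ of~\cite[Sec.~IV-A]{yml} has the vertices
$S[0]$ and the directed edges $(S[0],S[1])$, where $S$ ranges over all
collision-free schedules.
\end{definition}

\begin{lemma}\label{lem:path}
The blocks of a collision-free schedule form a path in $\SG$. Conversely, if
$T\geq W$, every path $(A_k,k\in\mathbb Z)$ is the sequence of blocks of a
collision-free schedule.\footnote{The same proof applies to a path indexed by
$k\geq0$, with the schedule set to zero in the negative timeslots.}
\end{lemma}

\begin{IEEEproof}
The first claim holds because time shifts preserve collision-freeness. For the
second, place $A_k$ on the columns $kQ,\ldots,kQ+T-1$. These ranges cover
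$\mathbb Z$, those containing a given column have consecutive indices, and
consecutive blocks agree on their overlap. So there is a unique schedule $S$
with $S[k]=A_k$ for all $k$.

Given a hyperedge $e$, choose $k$ so that the earliest timeslot of $e$ lies in
$[kQ,kQ+Q-1]$. Since $W\leq T$, all its timeslots lie in $[kQ,kQ+Q-1+T]$. These
are the columns covered by $A_k$ and $A_{k+1}$. As $(A_k,A_{k+1})$ is an edge,
$S$ agrees on these columns with a collision-free schedule. Hence
$e\not\subset S$.
\end{IEEEproof}

\subsection{Closed Paths and Rate Region}

The \emph{rate vector} of a closed path $P=(A_0,\ldots,A_k)$ is
\begin{equation*}
  R_P=\frac1{kQ}\sum_{i=0}^{k-1}A_i\mathbf 1_Q,
\end{equation*}
where $A_i\mathbf 1_Q$ is the sum of the first $Q$ columns of $A_i$. In
particular, if the blocks $S[a],\ldots,S[b]$ of a schedule form a closed path,
its rate vector is the average of the columns $aQ,\ldots,bQ-1$ of $S$. The cycle
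polytope is
\begin{equation*}
  \RG=\conv\{R_C: C\text{ is a cycle in }\SG\}.
\end{equation*}
It is a closed set, as there are finitely many cycles. The next fact is
classical.

\begin{lemma}\label{lem:closed}
Every closed path $P$ in $\SG$ satisfies $R_P\in\RG$.
\end{lemma}

\begin{IEEEproof}
We use induction on the length. If $P=(A_0,\ldots,A_k)$ is not a cycle, then
$A_i=A_j$ for some $0\leq i<j<k$. The closed paths $P'=(A_i,\ldots,A_j)$ and
$P''=(A_0,\ldots,A_i,A_{j+1},\ldots,A_k)$ are shorter than $P$, and
$R_P=\frac{j-i}{k}R_{P'}+\bigl(1-\frac{j-i}{k}\bigr)R_{P''}$.
\end{IEEEproof}

We can now prove the two inclusions. The first is~\cite[Theorem~4]{yml}.

\begin{theorem}\label{thm:outer}
For every network $\mc N$ and all integers $1\leq Q\leq T$, we have
$\RN\subset\RG$.
\end{theorem}

\begin{IEEEproof}
Let $R\in\RN$ and $\epsilon>0$, and choose a schedule $S$ with
$R_S\pgeq R-\epsilon$. For $n\geq1$, form a schedule $S_n$ as follows. Among the
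successful transmissions of $S$ on link $l$ in the timeslots $0,\ldots,nQ-1$,
keep the first $\lfloor nQR(l)\rfloor$, or all of them if there are fewer.
Delete everything else. The number $c_n(l)$ of transmissions kept on link $l$
satisfies $c_n(l)/(nQ)\to\min\{R(l),R_S(l)\}$.

The schedule $S_n$ is collision-free, and its blocks $S_n[-T]$ and $S_n[n]$ are
both zero. By Lemma~\ref{lem:path}, $P_n=(S_n[-T],\ldots,S_n[n])$ is a closed
path, and
\begin{equation*}
  R_{P_n}=\frac{c_n}{(n+T)Q}\longrightarrow R\land R_S
  \qquad\text{as } n\to\infty.
\end{equation*}
By Lemma~\ref{lem:closed}, the closed set $\RG$ contains $R\land R_S$. Since
$R-\epsilon\pleq R\land R_S\pleq R$ and $\epsilon$ is arbitrary, it also
contains $R$.
\end{IEEEproof}

The second inclusion covers both Theorem~5 and Theorem~7 of~\cite{yml}.

\begin{theorem}\label{thm:inner}
For every network $\mc N$ and all integers $1\leq Q\leq T$ with $T\geq W$, we
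have $\RG\subset\RN$.
\end{theorem}

\begin{IEEEproof}
Let $R\in\RG$ and $\epsilon>0$. Approximating the coefficients of a convex
combination by rational numbers, choose cycles $C_0,\ldots,C_{m-1}$, with
repetitions allowed, such that $\frac1m\sum_jR_{C_j}\pgeq R-\epsilon/2$. By
Lemma~\ref{lem:path}, repeating $C_j$ forever in both directions gives a
collision-free periodic schedule $S_j$, whose columns average to $R_{C_j}$ over
a period. Let $n\geq 4W/\epsilon$ be a positive common multiple of these
periods. Cut time into frames of $n$ timeslots and use the schedules in turn:
\begin{equation*}
  S(l,t)=S_j(l,t),\qquad\text{where } j=\lfloor t/n\rfloor \bmod m.
\end{equation*}

In a frame that uses $S_j$, link $l$ transmits exactly $nR_{C_j}(l)$ times. No
hyperedge contained in $S$ lies within one frame, since every $S_j$ is
collision-free. So a transmission can have a collision only in the first $W$ or
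the last $W$ timeslots of its frame. The periodic schedule $S$ therefore
satisfies
\begin{equation*}
  R_S\pgeq\frac1m\sum_{j=0}^{m-1}R_{C_j}-\frac{2W}{n}\pgeq R-\epsilon.
\end{equation*}
Hence $R\in\RN$.
\end{IEEEproof}

By \eqref{eq:width}, the two theorems give the full characterization
of~\cite{yml}: for every $1\leq Q\leq T$,
\begin{equation*}
  \RN=\RG
\end{equation*}
whenever $T\geq2D^*$, and whenever the network is binary and $T\geq D^*$.

\begin{remark}
The two properties of $\RN$ from which the original proof starts
\cite[Lemmas~1 and~2]{yml} now follow by taking $T=Q=W+1$. The region is convex
because it equals the cycle polytope. It is achieved by collision-free periodic
schedules because, in the proof of Theorem~\ref{thm:inner}, the successful
transmissions of $S$ form such a schedule with the same rate vector.
\end{remark}

\subsection{Tightness of the Blocklength Condition}

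The following example is not needed for the proof. It shows that neither of the
thresholds $D^*$ and $2D^*$ can be lowered in general, whatever the step size.

\begin{example}\label{ex:tight}
Fix an integer $d\geq1$ and consider two networks, each with one nonempty
collision set:
\begin{enumerate}
\item $\mc L=\{l_1,l_2\}$, $\mc I(l_1)=\{\{l_2\}\}$ and $D_{\mc L}(l_1,l_2)=d$.
  This network is binary and has $W=D^*=d$.
\item $\mc L=\{l_1,l_2,l_3\}$, $\mc I(l_2)=\{\{l_1,l_3\}\}$,
  $D_{\mc L}(l_2,l_1)=-d$ and $D_{\mc L}(l_2,l_3)=d$. This network has
  $W=2D^*=2d$.
\end{enumerate}
In each network the hyperedges are the time shifts of a single set, which has
one element on each link and has its earliest element on $l_1$. They partition
$\mc L\times\mathbb Z$, and each contains at most $|\mc L|-1$ successful
transmissions. Thus $\sum_lR(l)\leq|\mc L|-1$ for all $R\in\RN$.

Now let $1\leq Q\leq T<W$. Define $S$ to be zero outside the timeslots
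$0,\ldots,T+Q-1$. Within them, let $l_1$ transmit when $t\equiv-1\pmod Q$, and
let the other links always transmit. A hyperedge contained in $S$ would start no
earlier than $Q-1$, and so would end no earlier than $Q-1+W>T+Q-1$. Hence $S$ is
collision-free. As $S[0]=S[1]$, the scheduling graph has a cycle of length $1$
whose rates sum to $|\mc L|-1+1/Q$. Therefore $\RG\neq\RN$.
\end{example}

\section{Concluding Remarks}
\label{sec:con}

For a finite network with integer delays, each half of the characterization
rests on one property of the time-invariant collision rule. The outer bound uses
that any set of successful transmissions is collision-free. Achievability uses
that a collision pattern spans a time difference of at most $W\leq T$. Two
matters lie outside this paper:
\begin{enumerate}
\item Individual networks: Example~\ref{ex:tight} shows that $T\geq W$ is
  necessary for some networks. We have not determined the smallest blocklength
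  that suffices for a given network and step size.
\item Computation: the proof leaves the scheduling graph unchanged, and its size
  can be exponential in $|\mc L|T$. For reductions of the graph and for
  algorithms, see~\cite{yml,lyl}.
\end{enumerate}

\end{document}
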